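\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\title{Gaussian Topological Schr\"odinger Bridges\\ by Covariance Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Schr\"odinger Bridge} (SB) joins two distributions by the process of least relative entropy with respect to a reference.
For Gaussian signals on a graph or simplicial complex and a linear \emph{topology-aware} reference, Yang (2025) expressed it in closed form, both as a stochastic interpolant and as a stochastic differential equation (SDE).
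That derivation imports the solution of Gaussian entropic optimal transport and the general theory of SBs, and then computes an infinitesimal generator.
We give a short, self-contained proof of both expressions that uses none of these.
The matrix identity that makes the candidate process optimal also \emph{factorizes its covariance kernel}, in one line.
The Markov property, the SDE and its drift are read off from this factorization.
\end{abstract}

\section{Introduction}

Matching two distributions by a stochastic process is a basic task in generative modeling, and the SB problem is a standard way to pose it \citep{leonard}.
The Gaussian case is one of the few with an explicit solution, so it serves both as a benchmark and as a prior for learned models.
\citet{bunne} solved it for references with a scalar linear drift.
\citet{yang} extended their solution to drifts given by a topological convolution.
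This closed form is the main theoretical result of that work and the subject of this one.

Both derivations have several stages.
They reduce the problem to a static one, quote the Gaussian entropic coupling \citep{janati}, quote general theorems saying that the optimizer is a Markov diffusion, and find its drift by expanding the generator.
\citet{zhang} treat constant matrix coefficients through the same reduction and coupling.
For scalar drifts, \citet{huang25} avoids the generator by inserting that coupling into a general integral formula for SB drifts and evaluating the Gaussian integrals.
An earlier route, due to \citet{chen}, covers general linear systems.
It solves two Riccati equations coupled at the boundary, proves that the solution does not blow up, and then verifies that the controlled process has the right bridges and endpoint law.

In this work, we show that these stages can be replaced by a direct verification.
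\begin{enumerate}
\item[(i)] We build the bridge from the reference process by resampling its endpoints. One matrix identity shows both that the result is optimal and that its covariance kernel factorizes. This proves the interpolant formula, with existence, uniqueness and the Markov property.
\item[(ii)] The factorization writes the centered bridge as an explicit matrix $F_t$ times a martingale. The product rule then gives the SDE, and the drift matrix of \citet{yang} reduces to $\dot F_tF_t^{-1}$.
\end{enumerate}
The complete proofs are in Appendix~\ref{app}. They cite no result on SBs, optimal transport or stochastic control.
Section~\ref{sec:discussion} compares them with earlier proofs and credits the classical ideas they use.

\paragraph{Notations.}
Path measures live on $\Omega=\mathcal{C}([0,1],\R^n)$, and $\sP_t$ is the marginal of $\sP$ at time $t$.
We write $\Cov(X,Y)=\E[(X-\E X)(Y-\E Y)^\top]$, a dot for a time derivative, and $V\succ0$ for a symmetric positive definite matrix.
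Matrix square roots are the positive semidefinite ones.

\section{Background}

\subsection{Topological Stochastic Dynamics}
A signal on a topological domain $\gT$ is a vector in $\R^n$ indexed by nodes, edges or higher simplices.
The domain enters through a symmetric positive semidefinite matrix $L$, such as a graph or Hodge Laplacian, which may be singular.
The reference measure $\sQ$ is the law of
\begin{equation}\label{eq:ref}\tag{$\gT$SDE}
\diff Y_t=(H_tY_t+\alpha_t)\diff t+g_t\diff W_t,\qquad H_t=\textstyle\sum_{k}h_k(t)L^k .
\end{equation}
Here the sum is finite, $W$ is a Wiener process independent of $Y_0$, the coefficients $h_k,\alpha,g$ are continuous, and the scalar $g$ is not identically zero.
The matrices $H_t$ are symmetric and commute, so $\Psi_t=\exp(\int_0^tH_\tau\diff\tau)$ is symmetric and $\dot\Psi_t=H_t\Psi_t$.
The product rule applied to $\Psi_t^{-1}Y_t$ gives
\begin{equation}\label{eq:solution}
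Y_t=\Psi_tY_0+\xi_t+N_t,\qquad
\xi_t=\Psi_t\int_0^t\Psi_\tau^{-1}\alpha_\tau\diff\tau,\qquad
N_t=\Psi_t\int_0^tg_\tau\Psi_\tau^{-1}\diff W_\tau .
\end{equation}
By the It\^o isometry, the centered Gaussian process $N$ has covariance
\begin{equation}\label{eq:K}
K_{st}:=\Cov(N_s,N_t)=\Psi_s\Big(\int_0^{\min\{s,t\}}g_\tau^2\Psi_\tau^{-2}\diff\tau\Big)\Psi_t^\top,
\qquad\text{and } K_{11}\succ0 .
\end{equation}

\subsection{Schr\"odinger Bridge Problem}
Let $\nu_0=\gN(\mu_0,\Sigma_0)$ and $\nu_1=\gN(\mu_1,\Sigma_1)$. The \emph{Gaussian topological SB problem} is
\begin{equation}\label{eq:problem}\tag{G$\gT$SBP}
\min_{\sP}\ \KL(\sP\,\Vert\,\sQ)\quad\text{s.t.}\quad \sP_0=\nu_0,\ \sP_1=\nu_1 .
\end{equation}
As in \citet{yang}, the marginals have densities, that is, $\Sigma_0,\Sigma_1\succ0$.
They need not commute with $L$ or with each other.
The initial law $\sQ_0$ is arbitrary subject to $\KL(\nu_0\Vert\sQ_0)<\infty$. Without this condition, every feasible $\sP$ has infinite cost.

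\section{Gaussian Topological SBP}

We state the results of \citet[Section 4]{yang} in the original notation, together with the marginal statistics from Appendix D of that paper. Define
\begin{equation}\label{eq:R}
R_t=K_{t1}K_{11}^{-1},\qquad \bar R_t=\Psi_t-R_t\Psi_1,\qquad \Gamma_t=K_{tt}-K_{t1}K_{11}^{-1}K_{1t},
\end{equation}
and $C=\Psi_1^{-1}K_{11}^{1/2}\tilde CK_{11}^{1/2}$, where
\begin{equation}\label{eq:C}
\begin{aligned}
\tilde\Sigma_0&=K_{11}^{-1/2}\Psi_1\Sigma_0\Psi_1^\top K_{11}^{-1/2},&
\tilde\Sigma_1&=K_{11}^{-1/2}\Sigma_1K_{11}^{-1/2},\\
\tilde D&=(4\tilde\Sigma_0^{1/2}\tilde\Sigma_1\tilde\Sigma_0^{1/2}+I)^{1/2},&
\tilde C&=\tfrac12(\tilde\Sigma_0^{1/2}\tilde D\tilde\Sigma_0^{-1/2}-I).
\end{aligned}
\end{equation}

\begin{theorem}[Stochastic interpolant; \citealp{yang}]\label{thm:main}
The problem \eqref{eq:problem} has a unique solution $\sP$.
It is the law of a Markov Gaussian process $X$ with $\Cov(X_0,X_1)=C$.
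For each $t$, in law jointly with $(X_0,X_1)$,
\begin{equation}\label{eq:interp}
X_t=\bar R_tX_0+R_tX_1+\xi_t-R_t\xi_1+\Gamma_t^{1/2}Z,
\end{equation}
where $Z\sim\gN(0,I)$ is independent of $(X_0,X_1)$ and $\Gamma_t=\Cov[Y_t\,|\,Y_0,Y_1]$.
In particular, $X_t\sim\gN(\mu_t,\Sigma_t)$ with
\begin{equation}\label{eq:moments}
\begin{aligned}
\mu_t&=\bar R_t\mu_0+R_t\mu_1+\xi_t-R_t\xi_1,\\
\Sigma_t&=\bar R_t\Sigma_0\bar R_t^\top+R_t\Sigma_1R_t^\top+\bar R_tCR_t^\top+R_tC^\top\bar R_t^\top+\Gamma_t .
\end{aligned}
\end{equation}
\end{theorem}

\noindent\emph{Outline of the proof} (in full in Appendix~\ref{app:main}).
We keep the fluctuation of $Y$ about its endpoints and draw new endpoints with $X_1-\mu_1=A(X_0-\mu_0)+\eta$.
The independent Gaussian noise $\eta$ is given the covariance $JA^\top$, where
\begin{equation}\label{eq:JAF}
J:=K_{11}\Psi_1^{-\top},\qquad A:=C^\top\Sigma_0^{-1},\qquad F_t:=\bar R_t+R_tA .
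\end{equation}
With this choice, $\log(\diff\sP/\diff\sQ)$ has no term mixing the two endpoints, which gives optimality.
With the same choice,
\begin{equation}\label{eq:factor}\tag{$\star$}
\Cov(X_s,X_t)=(F_s\Sigma_0+R_sJ)\,F_t^\top\qquad\text{for } s\le t,
\end{equation}
so $F_t^{-1}(X_t-\mu_t)$ has independent increments.

\begin{remark}
\citet{yang} prints $\Gamma_tZ$ in \eqref{eq:interp}.
This is a misprint for $\Gamma_t^{1/2}Z$: there too $\Gamma_t$ is defined as a covariance, and $\Sigma_t$ is given by \eqref{eq:moments}.
\end{remark}

\begin{theorem}[SDE representation; \citealp{yang}]\label{thm:sde}
The matrices $\Sigma_t$ are invertible, and the optimal process satisfies
\begin{equation}\label{eq:sde}
\diff X_t=\big[S_t^\top\Sigma_t^{-1}(X_t-\mu_t)+\dot\mu_t\big]\diff t+g_t\diff W'_t
\end{equation}
for a Wiener process $W'$. Here $S_t=P_t-Q_t^\top+H_tK_{tt}-K_{t1}K_{11}^{-1}\Upsilon_t^\top$, with
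\[
P_t=(R_t\Sigma_1+\bar R_tC)\dot R_t^\top,\qquad
Q_t=-\dot{\bar R}_t(CR_t^\top+\Sigma_0\bar R_t^\top),\qquad
\Upsilon_t=H_tK_{t1}+g_t^2\Psi_t^{-1}\Psi_1^\top .
\]
\end{theorem}

\noindent\emph{Outline of the proof} (in full in Appendix~\ref{app:sde}).
Since $X_t-\mu_t$ is $F_t$ times a martingale, its drift matrix is $\dot F_tF_t^{-1}$.
Resampling the endpoints changes each path by a $\mathcal C^1$ function, so the diffusion coefficient is still $g_t$.
One derivative of \eqref{eq:factor} gives
\begin{equation}\label{eq:drift}
S_t^\top\Sigma_t^{-1}=\dot F_tF_t^{-1}.
\end{equation}

\begin{example}[Brownian reference]
If $H=0$, $\alpha=0$ and $g=1$, then $R_t=tI$, $J=I$ and $F_t=(1-t)I+tA$.
The kernel is $(F_s\Sigma_0+sI)F_t$, and the drift matrix is $(A-I)F_t^{-1}$.
For $n=1$, $\Sigma_0=1$ and $\Sigma_1=6$, we get $A=2$, $\Sigma_t=(1+2t)(1+t)$ and $S_t=1+2t$.
Both sides of \eqref{eq:drift} equal $1/(1+t)$.
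\end{example}

\section{Discussion and Conclusion}\label{sec:discussion}

\paragraph{On what is simplified.}
The table sets each stage of the original proof beside its replacement.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Claim & \citet{yang}, after \citet{bunne} & This work\\
\midrule
Endpoint law & cited Gaussian entropic transport theorem & completing a square\\
Optimality on paths & cited static reduction theorem & $\KL\ge0$\\
Markov property & cited theorem on SBs & identity \eqref{eq:factor}\\
Existence of an SDE & cited stochastic control theorem & product rule, L\'evy's theorem\\
Drift & expansion of the generator & one derivative of \eqref{eq:factor}\\
\bottomrule
\end{tabular}
\end{center}
Unlike \citet{huang25}, we need neither a general drift formula nor a known static solution.
The Riccati route of \citet{chen}, or equivalently an $h$-transform with a quadratic potential, propagates a potential in time and must then relate the resulting diffusion to the interpolant.
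Here no potential is propagated and Girsanov's theorem is not used.
The absence of blow-up is the invertibility of $F_t$, which holds because $F_t^\top$ is a factor of $\Sigma_t\succ0$.

\paragraph{On what is borrowed.}
The theorems are due to \citet{yang}, and the individual tools are classical.
The endpoint coupling is that of \citet{bojilov,janati,mallasto}.
The quadratic equation in Lemma~\ref{lem:A} is solved in the same way by \citet{chen}, and \citet{akyildiz} describe the static bridge as a linear regression, as we do.
Deducing optimality from a product density goes back to \citet{csiszar}; see \citet{huang26} for a recent use on path space.
Forming a Gaussian bridge by subtracting a regression is standard \citep{gasbarra}.
So is the link between factorized kernels and the Markov property \citep{mehr}, which \citet{hildebrandt} apply to scalar bridges.
That product densities single out the Markov mixtures of bridges is due to \citet{jamison}, and \citet{beghi} studies Gauss--Markov processes with common bridges.
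Finally, a quotient such as $\dot FF^{-1}$ is the usual way to linearize a Riccati equation.
Our contribution is to obtain \eqref{eq:factor} directly from the interpolant and to derive all the dynamics from it.
We have not seen this argument in earlier derivations.

\paragraph{On other references.}
The proof of Theorem~\ref{thm:main} never commutes two matrices.
It therefore holds unchanged for arbitrary continuous matrix coefficients $H_t$ and $g_t$ with $K_{11}\succ0$, where $\Psi_t$ is the fundamental matrix of $H_t$ and $K_{st}=\Cov(Y_s,Y_t\,|\,Y_0)$.

\paragraph{Conclusion.}
The Gaussian topological SB is the reference process with its endpoints resampled.
Its optimality, its Markov property and its SDE all follow from the choice $\Cov(\eta,\eta)=JA^\top$.

\appendix
\numberwithin{equation}{section}

\section{The Closed Form of Gaussian Topological SBs (Proofs)}\label{app}

\subsection{Preliminaries for the proof}

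\begin{lemma}[Reference bridge]\label{lem:B}
The centered Gaussian process $B_t:=N_t-R_tN_1$ is independent of $(Y_0,Y_1)$, and
\begin{align}
Y_t&=\bar R_tY_0+R_tY_1+\xi_t-R_t\xi_1+B_t,\label{eq:Y}\\
\Cov(B_s,B_t)&=K_{st}-R_sK_{1t}=R_sJ\bar R_t^\top\qquad(s\le t).\label{eq:covB}
\end{align}
In particular, $\Cov[Y_t\,|\,Y_0,Y_1]=\Cov(B_t,B_t)=\Gamma_t$.
\end{lemma}

\begin{proof}
We have $\Cov(B_t,N_1)=K_{t1}-R_tK_{11}=0$.
Since $N$ is Gaussian and independent of $Y_0$, it follows that $B$, $N_1$ and $Y_0$ are independent.
Substituting $N_1=Y_1-\Psi_1Y_0-\xi_1$ into $N_t=R_tN_1+B_t$ turns \eqref{eq:solution} into \eqref{eq:Y}.
Next, $\Cov(B_s,B_t)=\Cov(B_s,N_t)=K_{st}-R_sK_{1t}$.
For $s\le t$, \eqref{eq:K} gives $K_{st}=K_{s1}\Psi_1^{-\top}\Psi_t^\top=R_sJ\Psi_t^\top$.
Also $K_{1t}=K_{11}R_t^\top=J(R_t\Psi_1)^\top$, and \eqref{eq:covB} follows.
\end{proof}

\begin{lemma}[Endpoint equation]\label{lem:A}
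The matrix $V:=JA^\top$ satisfies $V\succ0$ and $A\Sigma_0A^\top+V=\Sigma_1$.
\end{lemma}

\begin{proof}
The matrix $G=\frac12(\tilde D-I)\succ0$ satisfies $G^2+G=\frac14(\tilde D^2-I)=\tilde\Sigma_0^{1/2}\tilde\Sigma_1\tilde\Sigma_0^{1/2}$.
Hence $\tilde A=\tilde\Sigma_0^{-1/2}G\tilde\Sigma_0^{-1/2}\succ0$ satisfies
\[
\tilde A\tilde\Sigma_0\tilde A+\tilde A=\tilde\Sigma_1,\qquad \tilde\Sigma_0\tilde A=\tilde C .
\]
By the second identity, $C=\Sigma_0\Psi_1^\top K_{11}^{-1/2}\tilde AK_{11}^{1/2}$, that is, $A=K_{11}^{1/2}\tilde AK_{11}^{-1/2}\Psi_1$.
So $V=K_{11}^{1/2}\tilde AK_{11}^{1/2}\succ0$, and $A\Sigma_0A^\top+V=K_{11}^{1/2}(\tilde A\tilde\Sigma_0\tilde A+\tilde A)K_{11}^{1/2}=\Sigma_1$.
\end{proof}

\subsection{Detailed proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: Resample the endpoints.}
Take $X_0\sim\nu_0$ and $\eta\sim\gN(0,V)$, independent of each other and of $W$, and set
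\begin{equation}\label{eq:X}
X_1=\mu_1+A(X_0-\mu_0)+\eta,\qquad
X_t=\bar R_tX_0+R_tX_1+\xi_t-R_t\xi_1+B_t .
\end{equation}
The second formula is consistent at $t=0,1$, because $\bar R_0=R_1=I$, $R_0=\bar R_1=0$ and $\xi_0=B_0=B_1=0$.
The process $X$ is continuous and Gaussian, with $\Cov(X_0,X_1)=\Sigma_0A^\top=C$.
Lemma~\ref{lem:A} gives $X_1\sim\nu_1$, so the law $\sP$ of $X$ is feasible.
Since $B_t\sim\gN(0,\Gamma_t)$ is independent of $(X_0,X_1)$, formulas \eqref{eq:interp} and \eqref{eq:moments} hold.

\paragraph{Step 2: Verify optimality.}
By \eqref{eq:Y} and \eqref{eq:X}, the paths $Y$ and $X$ are the same function of their endpoints and of $B$, and $B$ is independent of the endpoints in both cases.
By Fubini's theorem, $(\diff\sP/\diff\sQ)(\omega)=r(\omega_0,\omega_1)$, where $r$ is the density of the law of $(X_0,X_1)$ with respect to that of $(Y_0,Y_1)$:
\[
r(x,y)=\frac{\diff\nu_0}{\diff\sQ_0}(x)\,
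\frac{\gN\big(y;\,\mu_1+A(x-\mu_0),\,V\big)}{\gN\big(y;\,\Psi_1x+\xi_1,\,K_{11}\big)} .
\]
The logarithm of the last fraction is a quadratic polynomial with mixed term $y^\top(V^{-1}A-K_{11}^{-1}\Psi_1)x$.
This term vanishes, since $V=V^\top=AJ^\top$ gives $V^{-1}A=J^{-\top}=K_{11}^{-1}\Psi_1$.
Thus $\log r(x,y)=a(x)+b(y)$.
Here $b\in L^1(\nu_1)$ because it is a polynomial, and $a\in L^1(\nu_0)$ because $\KL(\nu_0\Vert\sQ_0)<\infty$.

Let $\sP'$ be feasible. We may assume $\sP'\ll\sQ$, as its cost is otherwise infinite.
Since $\sP'_0=\nu_0$, we have $r(\omega_0,\omega_1)>0$ almost surely under $\sP'$. Hence $\sP'\ll\sP$ and
\[
\KL(\sP'\Vert\sQ)=\KL(\sP'\Vert\sP)+\int a\diff\nu_0+\int b\diff\nu_1 .
\]
The integrals are finite and do not depend on $\sP'$, while $\KL(\sP'\Vert\sP)\ge0$ with equality exactly when $\sP'=\sP$.
So $\sP$ is the unique minimizer.

\paragraph{Step 3: Factorize the covariance.}
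By \eqref{eq:X}, $X_t-\mu_t=F_t(X_0-\mu_0)+R_t\eta+B_t$, and the three terms are independent.
For $s\le t$, the choice $V=JA^\top$ and \eqref{eq:covB} give
\[
\Cov(X_s,X_t)=F_s\Sigma_0F_t^\top+R_sJA^\top R_t^\top+R_sJ\bar R_t^\top=(F_s\Sigma_0+R_sJ)F_t^\top ,
\]
which is \eqref{eq:factor}.

The same decomposition gives $\Sigma_t\succeq F_t\Sigma_0F_t^\top+R_tVR_t^\top$, so $\Sigma_tv=0$ forces $F_t^\top v=R_t^\top v=0$.
As $\Psi_t=F_t+R_t(\Psi_1-A)$ is invertible, $v=0$.
Thus $\Sigma_t$ is invertible, and so is $F_t$, by \eqref{eq:factor} with $s=t$.

Put $U_t=F_t^{-1}(X_t-\mu_t)$.
By \eqref{eq:factor}, $\Cov(X_\tau,U_t)$ is the same for all $t\ge\tau$.
So for $s\le t$, the increment $U_t-U_s$ is uncorrelated with $(X_\tau)_{\tau\le s}$, and hence independent of it by joint Gaussianity.
Therefore $U$ has independent increments, and $X_t=\mu_t+F_tU_t$ is Markov. \qed

\subsection{Detailed proof of Theorem~\ref{thm:sde}}\label{app:sde}

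We use two textbook facts \citep[Theorems 1.5.8 and 3.3.16]{ks}.
First, the quadratic variation $\langle M\rangle_t$ of a continuous square-integrable martingale is the limit in probability of $\sum\Delta M\,\Delta M^\top$ over partitions of $[0,t]$ with vanishing mesh.
This limit does not involve the filtration and is unchanged by adding a process with $\mathcal C^1$ paths.
Second, by L\'evy's theorem, a continuous local martingale that starts at $0$ and has quadratic variation $tI$ is a Wiener process for its filtration.

\paragraph{Step 1: Apply the product rule.}
By Step 3 above, $U$ is a continuous Gaussian martingale in the filtration of $X$.
The functions $\Psi_t,\xi_t,R_t$ are $\mathcal C^1$, and hence so are $\bar R_t,F_t,\mu_t$.
From $X_t=\mu_t+F_tU_t$,
\[
\diff X_t=\big[\dot F_tF_t^{-1}(X_t-\mu_t)+\dot\mu_t\big]\diff t+\diff M_t,\qquad M_t:=\int_0^tF_\tau\diff U_\tau .
\]
The differences $M-X$, $X-N$ and $N-\int g\diff W$ have $\mathcal C^1$ paths, by this display, \eqref{eq:X} and \eqref{eq:solution} respectively.
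Hence $\langle M\rangle_t=(\int_0^tg_\tau^2\diff\tau)I$.
Let $W''$ be an independent Wiener process, needed only if $g$ has zeros, and put
\[
W'_t=\int_0^t\mathbf 1_{\{g_\tau\ne0\}}\,g_\tau^{-1}\diff M_\tau+\int_0^t\mathbf 1_{\{g_\tau=0\}}\diff W''_\tau .
\]
By L\'evy's theorem, $W'$ is a Wiener process in the filtration of $(X,W'')$.
Moreover $\diff M_t=g_t\diff W'_t$, because $\int\mathbf 1_{\{g=0\}}\diff M$ has zero quadratic variation.

\paragraph{Step 2: Identify the drift.}
It remains to prove \eqref{eq:drift}. Fix $t<1$.
For $u\ge t$, compute $\Cov(X_t,X_u)$ once from \eqref{eq:factor} and once from \eqref{eq:X} and \eqref{eq:covB}:
\[
\Sigma_tF_t^{-\top}F_u^\top=(R_t\Sigma_1+\bar R_tC)R_u^\top+(R_tC^\top+\bar R_t\Sigma_0)\bar R_u^\top+K_{tu}-R_tK_{1u}.
\]
By \eqref{eq:K}, $\partial_uK_{u1}=\Upsilon_u$ and $\partial_uK_{tu}=K_{tu}H_u^\top=H_uK_{tu}$, since functions of $L$ are symmetric and commute.
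Taking the right derivative at $u=t$ therefore gives, term by term,
\[
\Sigma_t(\dot F_tF_t^{-1})^\top=P_t-Q_t^\top+H_tK_{tt}-R_t\Upsilon_t^\top=S_t .
\]
This extends to $t=1$ by continuity. Transposing yields \eqref{eq:drift}, and with Step 1 we obtain \eqref{eq:sde}. \qed

\end{document}
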